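# Every closed nonlinear constraint breaks the equivalence of multi-dimensional discriminant criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Sharon showed that in linear discriminant analysis one subspace maximizes the trace criterion, the determinant criterion and every other isotonic spectral criterion. We determine how far this equivalence extends when the subspace, of dimension $p\ge2$, is confined to a closed set. It holds for all data only if that set consists of all $p$-dimensional subspaces of a fixed linear space. For every other closed set and every $\varepsilon>0$, there are data with $p+1$ classes on which the fractions of the optimal trace and determinant attained by any feasible subspace add up to at most $1+\varepsilon$. The constant $1$ is best possible. We also prove a gap, uniform over these sets, for any two isotonic spectral criteria that rank some pair of matrices oppositely, provided one of them is smooth with positive partial derivatives. For sparse discriminant analysis with a fixed number of selected variables, the guaranteed common fraction of the trace and determinant optima has exact order $1/\kappa$, where $\kappa$ bounds the condition number of the within-class scatter matrix.

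*Keywords:* Linear discriminant analysis; Isotonic spectral functions; Constrained subspaces; Sparsity; Lower bounds

## 1. Introduction

### 1.1. From one criterion to many

Fisher [4] separated two classes by projecting them onto a line, and he judged the line by a single ratio. A projection onto $p$ dimensions comes with $p$ such ratios. To define them, consider samples $x_i\in\mathbb R^d$ with overall mean $\bar x$, divided into classes $J_1,J_2,\dots$ with means $\bar x_1,\bar x_2,\dots$. The between-class and within-class scatter matrices are

$$B=\sum_k|J_k|(\bar x_k-\bar x)(\bar x_k-\bar x)^T,\qquad W=\sum_k\sum_{i\in J_k}(x_i-\bar x_k)(x_i-\bar x_k)^T .$$

We call any pair $(B,W)$ with $B\succeq0$ and $W\succ0$ an *instance*. If the columns of $V\in\mathbb R^{d\times p}$ form a basis of a subspace $S$, then the eigenvalues

$$\lambda_1(S)\ge\dots\ge\lambda_p(S)\ge0$$

of $(V^TWV)^{-1}V^TBV$ depend only on $S$. We collect them in a vector $\lambda(S)$. The two standard ways of turning this vector into an objective are

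$$T(S)=\sum_{i=1}^p\lambda_i(S),\qquad D(S)=\prod_{i=1}^p\lambda_i(S).$$

It is classical that the trace $T$ and the determinant $D$ have a common maximizer [5]. Beck and Sharon [1] extended this to the following class.

**Definition 1.1** ([1, Definition 2.1]). A function $\mathcal F$ of $p\times p$ positive semidefinite matrices is an *isotonic spectral function* if $\mathcal F(H)=\mathcal G(\lambda_1(H),\dots,\lambda_p(H))$, where $\mathcal G:\mathbb R^p_+\to\mathbb R$ is continuous and nondecreasing in each variable.

We call such a function a *criterion* and write $\mathcal F(S)=\mathcal G(\lambda(S))$.

**Theorem 1.2** ([1, Theorem 2.6]). *For every instance, the span of $p$ leading $W$-orthonormal generalized eigenvectors of $(B,W)$ maximizes every criterion over the $p$-dimensional subspaces of $\mathbb R^d$.*

### 1.2. The constrained problem

In many applications not every subspace is allowed. Let $\mathrm{Gr}_p(L)$ be the set of $p$-dimensional subspaces of a linear space $L\subseteq\mathbb R^d$. It is compact when $S$ is identified with the orthogonal projection $\Pi_S$ onto it. A *constraint* is a nonempty closed set $\mathcal C\subseteq\mathrm{Gr}_p(\mathbb R^d)$ that does not depend on the data. We study

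$$\textbf{(LDA-C)}\qquad \mathcal F^*=\max\{\mathcal F(S):S\in\mathcal C\}.$$

The values $T^*$, $D^*$ and $\lambda_i^*$ are defined in this way. For $p=1$ all criteria are maximized together on any constraint, so **we assume $p\ge2$ throughout**.

A constraint is *linear* if $\mathcal C=\mathrm{Gr}_p(L)$ for some $L$, that is, if it can be written as $AV=0$. Otherwise it is *nonlinear*. Two nonlinear examples are:

- *Sparsity.* For $p\le k<d$, the set $\mathcal C_k$ consists of the subspaces whose basis matrices have at most $k$ nonzero rows. A penalized version is studied in [11].
- *Prescribed features.* For a subspace $E$ with $1\le\dim E<p<d$, the set $\mathcal C_E$ consists of the subspaces that contain $E$.

The Kronecker structure $V=V_1\otimes V_2$ of [12] also defines a constraint in our sense.

Theorem 1.2 extends to linear constraints by restricting $B$ and $W$ to $L$. We ask whether it extends to any other constraint, at least approximately or for particular pairs of criteria.

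The equivalence results known to us exclude no subspace. This is the case for [1], and for Rao's earlier use of separation theorems to optimize many criteria at once [10]. It is also the case for the recent work [8], which proves the equivalence of four objectives for multilabel data under the normalization $V^T(B+W)V=I$. In the other direction, it is well known that the choice of criterion matters in variable selection [2]. A related fact in experimental design is that designs optimal for all monotone criteria seldom exist [9, Chapter 4]. We are not aware of an earlier characterization of the constraints that preserve the equivalence, or of a lower bound valid for all the others.

### 1.3. Contributions

- **Contribution 1.** In Section 3 we show that every nonlinear constraint has, for each $\varepsilon\in(0,1)$, an instance with $p+1$ classes on which all feasible $S$ satisfy
$$\frac{T(S)}{T^*}+\frac{D(S)}{D^*}\le1+\varepsilon,\qquad \frac{\lambda_1(S)}{\lambda_1^*}\cdot\frac{\lambda_p(S)}{\lambda_p^*}\le\varepsilon .$$
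Hence the fraction of both $T^*$ and $D^*$ that a constraint guarantees is either $1$ or at most $1/2$. The value $1/2$ occurs. These instances may be ill-conditioned, but we show that exact equivalence fails for every prescribed $W$.

- **Contribution 2.** For the sparsity constraint $\mathcal C_k$ and matrices $W$ of condition number at most $\kappa$, the guaranteed fraction lies between $1/(k^2\kappa)$ and $4k/\kappa$ (Section 3.3). This gives its order in $\kappa$ for fixed $k$. We do not determine the dependence on $k$.

- **Contribution 3.** In Section 4 we classify all pairs of criteria of which one is continuously differentiable with positive partial derivatives. Such a pair shares a maximizer on every instance if and only if the constraint is linear or the two criteria never rank two matrices oppositely. Otherwise there is a gap that depends only on the two criteria, and not on $d$ or on the constraint.

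### 1.4. Preliminaries

Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th unit vector. We use two standard results.

- By eigenvalue interlacing [7], $\lambda_i(S)$ is at most the $i$th largest generalized eigenvalue of $(B,W)$.
- By Rademacher's theorem [3], a locally Lipschitz function on an open set is differentiable almost everywhere. If the set is convex and the gradient vanishes almost everywhere, the function is constant.

For invertible $G$, replacing $S$ by $G^{-1}S$ and $(B,W)$ by $(G^TBG,G^TWG)$ leaves $\lambda(S)$ unchanged. This preserves linearity of constraints, so we may change coordinates whenever the condition number plays no role.

**Remark 1.3.** Every instance with $\operatorname{rank}B=p$ comes from data with $p+1$ classes. Write $B=AA^T$ with $A\in\mathbb R^{d\times p}$, and let $U\in\mathbb R^{p\times(p+1)}$ satisfy $UU^T=I$ and $U\mathbf 1=0$. Let class $k$ consist of the $2d$ points

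$$\frac{AUe_k}{\sqrt{2d}}\pm\frac{W^{1/2}e_j}{\sqrt{2(p+1)}},\qquad j=1,\dots,d .$$

The scatter matrices of these data are $B$ and $W$.

## 2. The structure of nonlinear constraints

A constraint need not be smooth, connected or algebraic. All our lower bounds for general constraints rest on one property: a nonlinear constraint is not closed under Steinitz exchanges.

**Lemma 2.1.** *If $\mathcal C$ is nonlinear, there are $S_0,S_1\in\mathcal C$, a subspace $E\subset S_0$ of dimension $p-1$, and a vector $x\in S_1\setminus E$ such that $E+\mathbb Rx\notin\mathcal C$.*

**Proof.** Suppose that all such subspaces $E+\mathbb Rx$ belong to $\mathcal C$. Let $L$ be the union of the members of $\mathcal C$. It is closed under scalar multiplication.

Take linearly independent $x,y\in L$, with $y\in S_0\in\mathcal C$. Since $p\ge2$, some hyperplane $E$ of $S_0$ contains $y$ but not $x$. Then $x+y\in E+\mathbb Rx\subseteq L$. Thus $L$ is a linear space, and $\mathcal C\subseteq\mathrm{Gr}_p(L)$.

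Given $U\in\mathrm{Gr}_p(L)$, choose $S\in\mathcal C$ with $\dim(S\cap U)$ maximal. If $S\ne U$, take $x\in U\setminus S$ and a hyperplane $E$ of $S$ containing $S\cap U$. Then $E+\mathbb Rx\in\mathcal C$ has a larger intersection with $U$, which is impossible. Hence $\mathcal C=\mathrm{Gr}_p(L)$, a contradiction. □

Put $q=d-p$. For $Z\in\mathbb R^{q\times p}$, let $S_Z=\{(u,Zu):u\in\mathbb R^p\}$. We call such subspaces *graphs*, and we write $Z=(z,Y)$, where $z$ is the first column.

**Lemma 2.2.** *If $\mathcal C$ is nonlinear, then in suitable coordinates the set $\mathcal Z=\{Z:S_Z\in\mathcal C\}$ is closed, does not contain $0$, and contains matrices of the forms $(z_0,0)$ and $(0,Y_1)$.*

**Proof.** In Lemma 2.1, the three $p$-dimensional subspaces $E+\mathbb Rx$, $S_0$ and $S_1$ have a common complement. As a basis of $\mathbb R^d$ take $x$, then a basis of $E$, then a basis of this complement. All three subspaces are now graphs, and $E+\mathbb Rx$ corresponds to $Z=0$. Since $S_0$ contains $e_2,\dots,e_p$ and $S_1$ contains $e_1$, their matrices have the stated forms. The set $\mathcal Z$ is closed because $Z\mapsto S_Z$ is continuous. □

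We will apply this normal form to the following family of instances.

**Lemma 2.3.** *Let $A\in\mathbb R^{q\times p}$, let $R\in\mathbb R^{p\times p}$ be invertible, and let $C=\operatorname{diag}(c)$ with $c_1\ge\dots\ge c_p>0$. For $v=(u,y)\in\mathbb R^p\times\mathbb R^q$, define*

$$v^TBv=\|C^{1/2}R^{-1}u\|^2,\qquad v^TWv=\|R^{-1}u\|^2+\|y-Au\|^2 .$$

*Then $(B,W)$ is an instance with $\operatorname{rank}B=p$, and:*

*(a) $\lambda(S_Z)=\lambda\big(C^{1/2}(I+N^TN)^{-1}C^{1/2}\big)$, where $N=(Z-A)R$;*

*(b) if $S$ is not a graph, then $\lambda(S)\le(c_1,\dots,c_{p-1},0)$.*

**Proof.** In the coordinates $(R^{-1}u,\,y-Au)$, the two forms have matrices $\operatorname{diag}(c,0)$ and $I$. This proves the first assertion and, by interlacing, gives $\lambda(S)\le c$ for all $S$. A subspace that is not a graph contains a nonzero vector $(0,y)$. This vector lies in the kernel of $B$, so (b) follows. For (a), the basis $V=\binom{R}{ZR}$ of $S_Z$ gives $V^TBV=C$ and $V^TWV=I+N^TN$. □

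## 3. The trace and the determinant

### 3.1. A sharp gap

**Theorem 3.1.** *Let $\mathcal C$ be a nonlinear constraint and let $\varepsilon\in(0,1)$. There is an instance with $\operatorname{rank}B=p$ and $D^*>0$ such that every $S\in\mathcal C$ satisfies*

$$\frac{T(S)}{T^*}+\frac{D(S)}{D^*}\le1+\varepsilon \tag{3.1}$$

*and*

$$\frac{\lambda_1(S)}{\lambda_1^*}\cdot\frac{\lambda_p(S)}{\lambda_p^*}\le\varepsilon. \tag{3.2}$$

**Proof.** Use the coordinates of Lemma 2.2. The minimum of $\|z\|$ over $(z,0)\in\mathcal Z$ is attained and positive. After rescaling the last $q$ coordinates, we may assume that it equals $1$ and is attained at $z_0$.

Put $\mu=\varepsilon/(p+2)$. There is $\eta>0$ such that every $(z,Y)\in\mathcal Z$ satisfies

$$\|z\|^2\ge1-\mu\quad\text{or}\quad\|Y\|_2^2\ge\eta. \tag{3.3}$$

Indeed, otherwise a sequence in $\mathcal Z$ would converge to some $(z,0)$ with $\|z\|^2\le1-\mu$, and $\mathcal Z$ is closed.

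Set $a=1/\mu$ and $b=a^2/\eta$, and apply Lemma 2.3 with

$$A=0,\qquad R=\operatorname{diag}(\sqrt a,\sqrt b,\dots,\sqrt b),\qquad C=\operatorname{diag}(1,\mu,\dots,\mu).$$

The graph of $(0,Y_1)$ has $1$ as an eigenvalue. The graph of $(z_0,0)$ has eigenvalues $\mu,\dots,\mu,1/(1+a)$. Therefore

$$T^*\ge\lambda_1^*\ge1,\qquad D^*\ge\frac{\mu^{p-1}}{1+a},\qquad\lambda_p^*\ge\frac1{1+a}. \tag{3.4}$$

If $S$ is not a graph, then $D(S)=\lambda_p(S)=0$ and both claims hold. So let $S=S_Z$ with $Z=(z,Y)\in\mathcal Z$, and put

$$M=I+RZ^TZR,\qquad \ell=1+b\|Y\|_2^2 .$$

The lower right block of $M$ is $I+bY^TY$. Its largest eigenvalue is $\ell$, and its determinant is at least $\ell$. Its Schur complement in $M$ is

$$\sigma=1+a\,z^T(I+bYY^T)^{-1}z\ge1+\frac{a\|z\|^2}{\ell}.$$

We have $(M^{-1})_{11}=1/\sigma$, $M^{-1}\preceq I$ and $\det M\ge\ell\sigma$. Also, $1/\lambda_p(S)$ is the largest eigenvalue of $C^{-1/2}MC^{-1/2}$, which is at least $\ell/\mu$. Hence

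$$\lambda_1(S)\le T(S)\le\frac1\sigma+p\mu,\qquad D(S)\le\frac{\mu^{p-1}}{\ell\sigma},\qquad\lambda_p(S)\le\frac\mu\ell. \tag{3.5}$$

In the first case of (3.3), $\ell\sigma\ge\ell+a-1$. In the second case, $\ell\sigma\ge\ell\ge a^2$. In both cases,

$$\ell\sigma\ge a\qquad\text{and}\qquad\frac{\ell+1+a}{\ell\sigma}\le1+2\mu. \tag{3.6}$$

Combining (3.4)–(3.6) gives

$$\frac{T(S)}{T^*}+\frac{D(S)}{D^*}\le p\mu+\frac{\ell+1+a}{\ell\sigma}\le1+(p+2)\mu,$$

which is (3.1). Using also $\lambda_p(S)/\lambda_p^*\le1$, we obtain

$$\frac{\lambda_1(S)}{\lambda_1^*}\cdot\frac{\lambda_p(S)}{\lambda_p^*}\le p\mu+\frac{\mu(1+a)}{\ell\sigma}\le(p+2)\mu,$$

which is (3.2). □

On this instance every trace maximizer has $D\le\varepsilon D^*$, and every determinant maximizer has $T\le\varepsilon T^*$. Since $\lambda_1$ and $\lambda_p$ are criteria, (3.2) rules out any constant-factor version of Theorem 1.2 on a nonlinear constraint.

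The next result shows that the constant $1$ in (3.1) cannot be lowered, for any $d>p$.

**Proposition 3.2.** *Let $\dim E=p-1$ and $\mathcal C=\mathcal C_E$. For every instance and every $t\in[0,1]$, some $S\in\mathcal C$ satisfies $T(S)\ge tT^*$ and $D(S)\ge(1-t)D^*$.*

**Proof.** Change coordinates so that $W=I$, and let the columns of $X$ be an orthonormal basis of $E$. The feasible subspaces are $E+\mathbb Ru$, where $u\in E^\perp$ is a unit vector. On them,

$$T=\operatorname{Tr}(X^TBX)\|u\|^2+u^TBu,\qquad D=\det\big((X,u)^TB(X,u)\big).$$

Both expressions are positive semidefinite quadratic forms in $u\in E^\perp$. Let $u_1,u_2$ be unit leading eigenvectors of these forms, with $u_1^Tu_2\ge0$. Then

$$T\ge T^*(u^Tu_1)^2,\qquad D\ge D^*(u^Tu_2)^2 .$$

The angle between $u_1$ and $u_2$ is at most $\pi/2=\arccos\sqrt t+\arccos\sqrt{1-t}$. So the arc joining them contains a point $u$ with $u^Tu_1\ge\sqrt t$ and $u^Tu_2\ge\sqrt{1-t}$. □

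Let $\gamma(\mathcal C)$ be the largest $\gamma\in[0,1]$ such that every instance has some $S\in\mathcal C$ with $T(S)\ge\gamma T^*$ and $D(S)\ge\gamma D^*$. Theorems 1.2 and 3.1 and Proposition 3.2 give the following.

**Corollary 3.3.** *If $\mathcal C$ is linear, then $\gamma(\mathcal C)=1$. If $\mathcal C$ is nonlinear, then $\gamma(\mathcal C)\le1/2$, with equality for $\mathcal C_E$ when $\dim E=p-1$.*

### 3.2. Prescribed within-class scatter

The proof of Theorem 3.1 adapts $W$ to the constraint. To separate the two optimal sets, it is enough to adapt $B$.

**Theorem 3.4.** *For every nonlinear constraint $\mathcal C$ and every $W\succ0$, there is $B\succeq0$ of rank $p$ for which $T$ and $D$ have no common maximizer over $\mathcal C$.*

**Proof.** We may take $W=I$. Suppose that a common maximizer exists for every $B$ of rank $p$. Let $\mathcal X$ be the compact set of orthonormal basis matrices of members of $\mathcal C$, and define

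$$\varphi(A)=\max_{X\in\mathcal X}\det(X^TA)^2,\qquad A\in\mathbb R^{d\times p}.$$

This function is locally Lipschitz, and it is positive outside the zero set of a nonzero polynomial. It is therefore positive and differentiable on a dense set.

Let $A$ belong to this dense set, and let $X$ attain the maximum. The smooth function $\det(X^T\cdot)^2$ touches $\varphi$ from below at $A$, so

$$\nabla\varphi(A)=2\varphi(A)X(X^TA)^{-T}.$$

Thus all maximizers $X$ have the same range $S_A$, namely that of $\nabla\varphi(A)$.

For $B=AMA^T$ with $M\succ0$, the determinant criterion equals $\det(M)\det(X^TA)^2$. Its only maximizer is $S_A$. By assumption, $S_A$ then maximizes $\operatorname{Tr}(\Pi_SAMA^T)$ for every $M\succ0$. Letting $M\to uu^T$ gives

$$\|\Pi_{S_A}Au\|\ge\|\Pi_SAu\|\qquad\text{for all }S\in\mathcal C,\ u\in\mathbb R^p. \tag{3.7}$$

By density and the compactness of $\mathcal C$, every $A\in\mathbb R^{d\times p}$ has some $S_A\in\mathcal C$ satisfying (3.7).

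Now let the columns of $A$ be $x$ and a basis of $E$, as in Lemma 2.1. Each column lies in a member of $\mathcal C$, so by (3.7) it lies in $S_A$. Hence $E+\mathbb Rx=S_A\in\mathcal C$, a contradiction. □

### 3.3. Sparse discriminant analysis

For sparsity the loss exceeds the universal factor of two. The next theorem shows that $\gamma(\mathcal C_k)=0$ and identifies the role of the condition number.

**Theorem 3.5.** *Let $2\le p\le k<d$, $\mathcal C=\mathcal C_k$ and $\kappa\ge1$.*

*(a) There is an instance with $\operatorname{rank}B=p$, $\operatorname{cond}(W)=\kappa$ and $D^*>0$ on which every $S\in\mathcal C_k$ satisfies $D(S)=0$ or $T(S)\le(4k/\kappa)T^*$.*

*(b) On every instance with $\operatorname{cond}(W)\le\kappa$, some $S\in\mathcal C_k$ satisfies $T(S)\ge T^*/(k\kappa)$ and $D(S)\ge D^*/(k^2\kappa)$.*

**Proof.** (a) Put $m=k-p+1$. Let $x$ be the unit vector with $x_1=1/\sqrt2$, with $x_i=1/\sqrt{2m}$ for $p+1\le i\le k+1$, and with all other entries zero. Take

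$$W=I-\Big(1-\frac1\kappa\Big)xx^T,\qquad B=e_1e_1^T+\frac1m\sum_{i=2}^pe_ie_i^T .$$

The span of $e_1,\dots,e_p$ shows that $D^*>0$. The vector $x$ has $m+1\le k$ nonzero entries, so it lies in a feasible subspace. Hence $T^*\ge x^TBx/x^TWx=\kappa/2$.

Let $S\in\mathcal C_k$ have $D(S)>0$. The first $p$ rows of its basis matrix are then nonzero, so one of the rows $p+1,\dots,k+1$ vanishes. For $v\in S$ it follows that

$$v^TWv\ge\|v\|^2-(x^Tv)^2\ge\frac{\|v\|^2}{2m}.$$

Therefore $T(S)\le2m\operatorname{Tr}B=2k\le(4k/\kappa)T^*$.

(b) We exchange one variable, in the spirit of maximum-volume arguments [6]. Scale $W$ so that $I\preceq W\preceq\kappa I$, and let $\beta=B_{jj}$ be the largest diagonal entry of $B$. If $X$ is an orthonormal basis matrix of a feasible $S$, then $T(S)\le\operatorname{Tr}(X^TBX)\le k\beta$. Consequently, every feasible $S$ containing $e_j$ has

$$T(S)\ge\frac\beta\kappa\ge\frac{T^*}{k\kappa}.$$

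It remains to find such an $S$ with a large determinant, and we may assume $D^*>0$.

Let $V$ be a basis matrix of a determinant maximizer, normalized by $V^TBV=I$. With $G=V^TWV$ we have $D^*=1/\det G$. Write $V^TBe_j=sh$, where $s\ge0$ and $\|h\|=1$. Since $(V,e_j)^TB(V,e_j)\succeq0$, we have $s^2\le\beta$.

The vector $v=Vh$ has at most $k$ nonzero entries, and $1=v^TBv\le\beta\|v\|_1^2$. So some row $r^T$ of $V$ satisfies

$$\beta\,(r^Th)^2\ge1/k^2 .$$

Let the columns of $U$ be an orthonormal basis of $r^\perp$, and put $\tilde V=(VU,e_j)$. Multiplication by $U$ annihilates the row $r^T$, so $\tilde V$ has at most $k$ nonzero rows. Moreover,

$$\det(\tilde V^TB\tilde V)=\beta-s^2\Big(1-\frac{(r^Th)^2}{\|r\|^2}\Big)\ge\frac{\beta(r^Th)^2}{\|r\|^2}\ge\frac1{k^2\|r\|^2}.$$

In particular, $\tilde V$ has rank $p$. By a Schur complement and the cofactor formula,

$$\det(\tilde V^TW\tilde V)\le W_{jj}\det(U^TGU)=W_{jj}\det(G)\,\frac{r^TG^{-1}r}{\|r\|^2}\le\frac{\kappa\det G}{\|r\|^2}.$$

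The last step uses $r^TG^{-1}r\le r^T(V^TV)^{-1}r\le1$, where the middle term is a diagonal entry of an orthogonal projection. Dividing the two estimates shows that the range of $\tilde V$ has $D\ge D^*/(k^2\kappa)$. □

## 4. General isotonic spectral functions

The results so far leave open whether some other pair of criteria stays equivalent on some nonlinear constraint. We settle this whenever one member of the pair is regular in the following sense.

**Definition 4.1.** A criterion is *regular* if its function $\mathcal G$ is continuously differentiable, with all partial derivatives positive, on the cone $\{c:c_1>\dots>c_p>0\}$. Two criteria *disagree* if there are $H,H'\succeq0$ with $\mathcal F_1(H)<\mathcal F_1(H')$ and $\mathcal F_2(H)>\mathcal F_2(H')$.

**Example 4.2.** The trace, the determinant, Wilks' criterion $\det(I+H)$, Pillai's criterion $\operatorname{Tr}(H(I+H)^{-1})$ and the Schatten $m$-norms with $1<m<\infty$ are regular. Any two of them disagree, because their gradients are not everywhere proportional. Each also disagrees with Roy's criterion $\lambda_1(H)$, which is not regular.

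### 4.1. Two auxiliary results

When $R$ is small in Lemma 2.3, maximizing a regular criterion amounts, to first order, to minimizing a weighted sum of the squared column norms of $N$. For $\omega\in\mathbb R^p_+$, write

$$\|N\|_\omega^2=\sum_{i=1}^p\omega_i\|Ne_i\|^2 .$$

If all columns range independently over one linear space, the weights do not affect the solution, a fact familiar from multivariate regression [13]. For the sets of Lemma 2.2 they do affect it, by a uniform amount.

**Lemma 4.3.** *Suppose that the entries of $\omega\in\mathbb R^p_+$ are not all equal. There is $\theta\in(0,1]$, depending only on $\omega$, with the following property. For every $q$ and every $\mathcal Z$ as in Lemma 2.2, there are $A$ and an invertible $R$ such that $\mathcal N=\{(Z-A)R:Z\in\mathcal Z\}$ contains matrices $P,Q$ with $\|P\|_F\le1$, $\|Q\|_F\le2$ and*

$$N\in\mathcal N,\quad\|N\|_F^2\le\|P\|_F^2+\theta\quad\Longrightarrow\quad\|N\|_\omega^2\ge\|Q\|_\omega^2+\theta .$$

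**Proof.** Column permutations can be absorbed in $R$, and rescaling $\omega$ only changes $\theta$. We may therefore assume that $\omega_1=1$ is the largest entry. Let $\bar\omega<1$ be the mean of the other entries, and put $\rho=(1+\bar\omega)/2\in[\frac12,1)$. For $Z=(z,Y)$, write $\alpha(Z)=\|z\|^2$ and $\beta(Z)=\|Y\|_F^2$.

*Step 1: choosing a scale.* For each integer $n$, let $Z_n$ minimize $\alpha+\rho^n\beta$ over $\mathcal Z$, with value $m_n$. By Lemma 2.2 the minimum is attained, and

$$0<m_n\le\min\{\|z_0\|^2,\ \rho^n\|Y_1\|_F^2\}. \tag{4.1}$$

Call $n$ *heavy* if $\alpha(Z_n)\ge\rho^n\beta(Z_n)$. Using $Z_n$ in the neighboring problems gives

$$m_{n-1}\le\frac{1+\rho}{2\rho}\,m_n\ \text{ if $n$ is heavy},\qquad m_{n+1}\le\frac{1+\rho}{2}\,m_n\ \text{ otherwise}.$$

If all $n\ge0$ were heavy, then $m_n/\rho^n\to\infty$ as $n\to\infty$. If no $n<0$ were heavy, then $m_n\to\infty$ as $n\to-\infty$. Both conclusions contradict (4.1). We can thus fix a heavy $n$ such that $n+1$ is not heavy.

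*Step 2: separating two matrices.* Let $R_0=m_n^{-1/2}\operatorname{diag}(1,\rho^{n/2},\dots,\rho^{n/2})$, $P_0=Z_nR_0$ and $Q_0=Z_{n+1}R_0$. The minimal Frobenius norm in $\mathcal ZR_0$ is $1$, and $P_0$ attains it. By the choice of $n$ and the optimality of $Z_{n+1}$,

$$\beta(P_0)\le\tfrac12,\qquad\alpha(Q_0)<\rho\beta(Q_0),\qquad(\alpha+\rho\beta)(Q_0)\le(\alpha+\rho\beta)(P_0)\le1 .$$

The last relation gives $\|Q_0\|_F^2\le2$. The second, together with $\|Q_0\|_F\ge1$, gives $\beta(Q_0)>1/(1+\rho)$. Hence $\beta(Q_0)-\beta(P_0)\ge(1-\rho)/4$. Since $\rho-\bar\omega=1-\rho$,

$$(\alpha+\bar\omega\beta)(P_0)-(\alpha+\bar\omega\beta)(Q_0)\ge(1-\rho)\big(\beta(Q_0)-\beta(P_0)\big)\ge8t,$$

where $t=(1-\rho)^2/32$.

The function $\alpha+\bar\omega\beta$ is the average of $\|\cdot\|_\omega^2$ over all permutations of the last $p-1$ columns. So for some $R$ obtained from $R_0$ by such a permutation, the matrices $P_1=Z_nR$ and $Q_1=Z_{n+1}R$ satisfy $\|P_1\|_\omega^2-\|Q_1\|_\omega^2\ge8t$. As $\|P_1\|_\omega\le\|P_1\|_F=1$, this implies

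$$\|P_1\|_\omega-\|Q_1\|_\omega\ge4t. \tag{4.2}$$

*Step 3: removing ties.* We use the standard device of moving the origin toward a nearest point. Put

$$A=tZ_n,\qquad P=(1-t)P_1,\qquad Q=Q_1-tP_1 .$$

Then $P,Q\in\mathcal N$, $\|P\|_F\le1$ and $\|Q\|_F\le2$. Each $N\in\mathcal N$ has the form $N_1-tP_1$ with $\|N_1\|_F\ge1$, and

$$\|N\|_F^2=(1-t)\|N_1\|_F^2+t\|N_1-P_1\|_F^2-t(1-t)\ge\|P\|_F^2+t\|N-P\|_F^2 .$$

Take $\theta=t^3$. If $\|N\|_F^2\le\|P\|_F^2+\theta$, then $\|N-P\|_F\le t$. The triangle inequality and (4.2) now give

$$\|N\|_\omega\ge\|P_1\|_\omega-2t\ge\|Q_1\|_\omega+2t\ge\|Q\|_\omega+t .$$

Squaring completes the proof, since $t^2\ge\theta$. □

The second criterion need not be differentiable. In place of its gradient we use a normal to one of its superlevel sets. Write $\Gamma_j(y)=\mathcal G_j(e^{y_1},\dots,e^{y_p})$ and $\Omega=\{y\in\mathbb R^p:y_1>\dots>y_p\}$.

**Lemma 4.4.** *Let $\mathcal F_1$ be a regular criterion, and let $\mathcal F_2$ be a criterion that disagrees with it. There are $s\in\mathbb R$, $y^0\in\Omega$ and a continuous function $h:\mathbb R^p\to\mathbb R$ such that:*

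*(a) $\Gamma_2(y)\ge s$ if and only if $h(y)\ge0$;*

*(b) $h(y^0)=0$, $h$ is differentiable at $y^0$, and $w=\nabla h(y^0)$ satisfies $w\ge0$ and $\mathbf 1^Tw=1$;*

*(c) $w$ is not a multiple of the positive vector $g=\nabla\Gamma_1(y^0)$.*

**Proof.** By continuity there are $a,b\in\Omega$ with $\Gamma_1(a)<\Gamma_1(b)$ and $\Gamma_2(a)>\Gamma_2(b)$. Put $s=\Gamma_2(a)$ and

$$h(y)=\max\{t\in\mathbb R:\Gamma_2(y-t\mathbf 1)\ge s\}.$$

The set in braces contains every $t$ with $y-t\mathbf 1\ge a$ and no $t$ with $y-t\mathbf 1\le b$. It is therefore a closed half-line, so $h$ is well defined and (a) holds. The function $h$ is isotonic and satisfies $h(y+t\mathbf 1)=h(y)+t$. It follows that $h$ is Lipschitz, and that wherever its gradient exists, it is nonnegative with sum $1$.

The function $\psi(y)=\Gamma_1(y-h(y)\mathbf 1)$ is locally Lipschitz on the convex open set $\Omega$. Since $h(a)\ge0>h(b)$,

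$$\psi(a)\le\Gamma_1(a)<\Gamma_1(b)\le\psi(b).$$

So $\psi$ is not constant, and there is $y\in\Omega$ at which $h$ is differentiable and $\nabla\psi(y)\ne0$. The point $y^0=y-h(y)\mathbf 1$ satisfies (b), with $w=\nabla h(y)$. Finally, $0\ne\nabla\psi(y)=g-(\mathbf 1^Tg)w$, which gives (c). □

### 4.2. A uniform gap

**Theorem 4.5.** *Let $\mathcal F_1$ be a regular criterion, and let $\mathcal F_2$ be a criterion that disagrees with it. There are $\varepsilon>0$ and a compact interval $K\subset(0,\infty)$, depending only on $\mathcal F_1$ and $\mathcal F_2$, with the following property. For every $d$ and every nonlinear constraint $\mathcal C\subseteq\mathrm{Gr}_p(\mathbb R^d)$, there is an instance with $\operatorname{rank}B=p$ and with nonzero generalized eigenvalues in $K$ on which every $S\in\mathcal C$ satisfies*

$$\mathcal F_1(S)\le\mathcal F_1^*-\varepsilon\qquad\text{or}\qquad\mathcal F_2(S)\le\mathcal F_2^*-\varepsilon .$$

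The restriction to $K$ ensures that the uniform gap does not come from rescaling $B$.

**Proof.** Take $s,y^0,h,w,g$ from Lemma 4.4. After multiplying $\mathcal F_1$ by a positive constant, we may assume $\mathbf 1^Tg=1$. Let $\nu(N)$ be the vector of squared column norms of $N$.

Use the coordinates of Lemma 2.2, apply Lemma 4.3 with $\omega_i=w_i/g_i$, and multiply the resulting $R$ on the right by $\operatorname{diag}(g)^{-1/2}$. The set $\mathcal N=(\mathcal Z-A)R$ then contains $P,Q$ with $g^T\nu(P)\le1$ and $g^T\nu(Q)\le4$, and all $N\in\mathcal N$ satisfy

$$g^T\nu(N)\le g^T\nu(P)+\theta\quad\Longrightarrow\quad w^T\nu(N)\ge w^T\nu(Q)+\theta. \tag{4.3}$$

Put $\tau=w^T\nu(Q)+\theta/2$. Then $0\le\tau\le\bar\tau$, where $\bar\tau=4\max_i\omega_i+1$.

Let $c_i=e^{y_i^0}$ and $C_0=\operatorname{diag}(c)$. For $\delta>0$, consider the instance of Lemma 2.3 with parameters $A$, $\sqrt\delta R$ and $e^{\delta\tau}C_0$. The feasible graph corresponding to $N\in\mathcal N$ has eigenvalue vector

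$$\Lambda(N)=e^{\delta\tau}\lambda\big(C_0^{1/2}(I+\delta N^TN)^{-1}C_0^{1/2}\big).$$

We use this formula to define $\Lambda(N)$ for all $N\in\mathbb R^{q\times p}$.

The eigenvalues of $C_0$ are simple. For $g^T\nu(N)\le4$, first-order perturbation therefore gives, with the logarithm taken componentwise,

$$\log\Lambda(N)=y^0+\delta\big(\tau\mathbf 1-\nu(N)\big)+O(\delta^2).$$

Consequently,

$$\mathcal G_1(\Lambda(N))=\Gamma_1(y^0)+\delta\big(\tau-g^T\nu(N)\big)+o(\delta), \tag{4.4}$$

$$h(\log\Lambda(N))=\delta\big(\tau-w^T\nu(N)\big)+o(\delta). \tag{4.5}$$

These expressions involve $N$ only through the $p\times p$ matrix $N^TN$, which ranges over a fixed bounded set. The remainders are thus uniform in $q$, in $N$ and in $\tau\in[0,\bar\tau]$. Regularity also gives $\mathcal G_1(c_1,\dots,c_{p-1},0)<\Gamma_1(y^0)$. We can therefore fix $\delta\in(0,1]$, depending only on the two criteria, such that:

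1. whenever $g^T\nu(N)\le4$, the remainders in (4.4) and (4.5) have absolute value at most $\delta\theta/4$, and $\|\log\Lambda(N)-y^0\|_\infty\le1$;
2. $\mathcal G_1\big(e^{\delta\bar\tau}(c_1,\dots,c_{p-1},0)\big)\le\Gamma_1(y^0)-2\delta$.

Now let $S\in\mathcal C$ satisfy $\mathcal F_1(S)>\mathcal F_1^*-\delta\theta/2$. Applying (4.4) to $P$, we get

$$\mathcal F_1(S)>\Gamma_1(y^0)+\delta\big(\tau-g^T\nu(P)-\tfrac34\theta\big)\ge\Gamma_1(y^0)-2\delta. \tag{4.6}$$

By condition 2 and Lemma 2.3(b), $S$ is a graph. Let $N\in\mathcal N$ correspond to it. Multiplying $N$ by a factor in $(0,1)$ can only increase $\Lambda(N)$. So, whatever the size of $N$, (4.4) yields

$$\mathcal F_1(S)\le\Gamma_1(y^0)+\delta\big(\tau-\min\{g^T\nu(N),4\}+\tfrac14\theta\big).$$

Comparison with (4.6) shows that $\min\{g^T\nu(N),4\}<g^T\nu(P)+\theta\le2$. Hence (4.3) applies and gives $w^T\nu(N)\ge\tau+\theta/2$. By (4.5) and condition 1, the vector $\log\lambda(S)$ lies in the compact set

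$$\{y:\|y-y^0\|_\infty\le1,\ h(y)\le-\delta\theta/4\}.$$

This set depends only on the two criteria. By Lemma 4.4(a) and continuity, $\Gamma_2\le s-\varepsilon'$ on it for some $\varepsilon'>0$.

On the other hand, (4.5) gives $h(\log\Lambda(Q))\ge\delta\theta/4$, so $\mathcal F_2^*\ge s$. Thus $\mathcal F_2(S)\le\mathcal F_2^*-\varepsilon'$. The theorem follows with $\varepsilon=\min\{\varepsilon',\delta\theta/2\}$ and $K=[c_p,\,e^{\bar\tau}c_1]$. □

Together with Theorem 1.2, this gives the classification.

**Corollary 4.6.** *Let $\mathcal C$ be a constraint, $\mathcal F_1$ a regular criterion and $\mathcal F_2$ any criterion. The two criteria have a common maximizer over $\mathcal C$ on every instance if and only if $\mathcal C$ is linear or they do not disagree.*

**Proof.** Necessity follows from Theorem 4.5. If $\mathcal C=\mathrm{Gr}_p(L)$, apply Theorem 1.2 in $L$. If the criteria do not disagree, let $S$ maximize $\mathcal F_1+\mathcal F_2$ over $\mathcal C$. A feasible subspace that is strictly better than $S$ for one criterion would be at least as good for the other, which contradicts the choice of $S$. □

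**Remark 4.7.** The number $p+1$ of classes cannot be reduced, and regularity cannot simply be omitted. Let $d>p$ and consider the nonlinear constraint $\mathcal C_E$ with $\dim E=1$. On every instance, some feasible subspace contains $p-1$ leading generalized eigenvectors. By interlacing, it maximizes $\lambda_1,\dots,\lambda_{p-1}$ at once.

With at most $p$ classes we have $\operatorname{rank}B<p$ and $\lambda_p\equiv0$, so this subspace maximizes every criterion. For $p\ge3$ and arbitrary data, it maximizes both $\lambda_1$ and $\lambda_2$. These two criteria disagree, and neither is regular.
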